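# The price of irreversibility in the Clark–Clarke–Munro fishery: Bounds and worst cases

Claude

*Autonomous unpublished manuscript*

## Summary

In the fishery model of Clark, Clarke and Munro, boats can be bought but never sold. We ask what fraction of the rent this costs an owner who starts without a fleet, compared with an owner who can hire boats. Let $\delta$ be the discount rate and $\gamma$ the depreciation rate. For every smooth, strictly concave growth function and all prices at which fishing pays, the fraction is at most $\delta/(2\delta+\gamma)$, hence at most one half. If $\gamma\le 2\delta$, its supremum is exactly $\delta/(2\delta+2\gamma)$. The same value is the supremum for every $\gamma$ within a class of growth functions containing the logistic one. Over all concave growth functions this formula fails for large $\gamma/\delta$, where the supremum is asymptotic to $\delta/\gamma$.

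## 1 Introduction

### 1.1 Description of the model

We work with the model of [5], in the formulation of [1]. A sole owner has a fleet of size $K(t)$ and exerts the effort $E=uK$, $0\le u\le 1$, on a stock of biomass $x(t)$.

- The stock grows at the rate $F(x)$. The catch $Ex$ is sold at the price $p$.
- A unit of effort costs $c$ and a unit of capital costs $r$.
- Capital cannot be resold. It depreciates at the rate $\gamma$.
- Payments are discounted at the rate $\delta$.

Put $\kappa:=\delta+\gamma$, $r':=r\kappa$ and $c_*:=c+r'$. Thus $r'$ is the rental price of a boat, and $c_*$ is the full cost of effort. Throughout we assume:

- (V1) $F\in C^2[0,\bar x]$, $F(0)=F(\bar x)=0$, and $F''<0$.
- (V2) $\delta,r,c>0$ and $\gamma\ge0$.
- (V3) $c_*<p\bar x$.

The next condition is used only where it is mentioned:

- (S) $x^3F''(x)$ is nonincreasing on $[0,\bar x]$.

It holds for the logistic function $b\,x(1-x/\bar x)$, for $b\,x(1-(x/\bar x)^n)$ with $n\ge1$, and for the Beverton–Holt law $b_1x/(1+b_2x)-b_3x$ with $b_1>b_3>0$, $b_2>0$.

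### 1.2 The two control problems

Let $0<x_0\le\bar x$ and $K_0\ge 0$. Investment is a nonnegative Borel measure $\mu$ on $[0,\infty)$ with $\int e^{-\delta t}\mu(dt)<\infty$. The owner's problem is

$$
P(x_0,K_0)\quad\begin{cases}
\text{Minimize } J:=\displaystyle\int_{[0,\infty)} e^{-\delta t}r\,\mu(dt)+\int_0^\infty e^{-\delta t}(c-px)uK\,dt\\[1ex]
\text{subject to } x'=F(x)-uKx,\quad x(0)=x_0,\quad 0\le u\le1,\\
\phantom{\text{subject to }} dK=-\gamma K\,dt+\mu(dt),\quad K(0-)=K_0 .
\end{cases}
$$

We write $V(x_0,K_0):=-\inf J$ for the rent obtainable in this problem.

An owner who can hire boats at the price $r'$ obtains instead

$$
W(x_0):=\sup_E\Pi_F(E),\qquad \Pi_F(E):=\int_0^\infty e^{-\delta t}(px-c_*)E\,dt .
$$

Here $x'=F(x)-Ex$, $x(0)=x_0$, and $E\ge0$ is any measurable function with $\int_0^\infty e^{-\delta t}E\,dt<\infty$. This is the classical problem with perfectly malleable capital [5], [6]. We shall see that $W(x_0)>0$ and $0\le V(x_0,0)\le W(x_0)$. The *price of irreversibility* is

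$$
L:=1-\frac{V(x_0,0)}{W(x_0)} .
$$

Let $\Lambda$ be the supremum of $L$ over all $F,\bar x,p,c,r,x_0$ subject to (V1)–(V3). A change of the time unit shows that $\Lambda$ depends only on $\gamma/\delta$. Our question is how large $\Lambda(\gamma/\delta)$ is.

**Remark 1.** The long run stock level $x^*$ is the zero of

$$
\psi_*(x):=(px-c_*)(\delta-F'(x))-\frac{c_*F(x)}{x}=(px-c_*)\Big(\delta-F'(x)+\frac{F(x)}x\Big)-pF(x).
$$

Since $F'\le F/x$, the second form shows that $\psi_*<0$ on $(0,c_*/p]$. The first form shows that $\psi_*(x)/(px-c_*)$ increases strictly on $(c_*/p,\bar x]$ from $-\infty$ to a positive value. Hence $\psi_*$ has exactly one zero $x^*\in(c_*/p,\bar x)$, where it passes from negative to positive values. We set $K^*:=F(x^*)/x^*$. □

### 1.3 Earlier work

Clark, Clarke and Munro [5] describe the optimal policy in both problems. When the stock is large, an owner who must buy makes one initial purchase, lets the stock fall below $x^*$, and buys again when it has recovered. Irreversibility therefore affects the transition, but not the final state $(x^*,K^*)$.

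Baumeister and Leitão [1] regard the verification in [5] as incomplete. They derive the same picture from a maximum principle under further hypotheses. The initial purchase is given there by a jump curve $\Sigma_s$, which is defined only implicitly. Neither description gives a closed expression for $V$ when $x_0>x^*$.

Later work treats nonlinear investment costs [2], [7], and costly capital adjustment under uncertainty [8]. Constant and variable effort are compared in [3] for a stochastic logistic model. For exhaustible resources, the choice of a sunk capacity is studied in [4]. We know of no earlier bound for $L$ that is uniform in the growth function and the prices.

The formulas of Section 2 are classical. They contain the user cost of capital, as in [5], and the integration by parts behind most rapid approach paths [6], [9]. Our contribution begins with Section 3. We use neither the optimal synthesis nor the existence of optimal policies.

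### 1.4 Outline of the paper

Section 2 expresses the lost rent as an integral along the trajectory.

In Section 3 we estimate this integral. For the upper bounds we construct explicit investment policies, in the general case after replacing $F$ by a piecewise linear minorant. For the lower bounds we give two families of examples in which every policy loses a definite amount.

Section 4 contains the main results, Theorems 13 and 14. An elementary numerical inequality is proved in the Appendix.

### 1.5 Interpretation of the main results

**Case 1: $x_0\le x^*$.** As is known from [5], nothing is lost. Both owners wait until the stock reaches $x^*$ and then employ $K^*$ boats forever.

**Case 2: $x_0>x^*$, and either $\gamma\le2\delta$ or (S) holds.** Then

$$
L\le\frac12\cdot\frac{\delta}{\delta+\gamma},
$$

and the constant is best possible. It is one half of the share of interest in the rental price of a boat. For $\delta=0.05$ and $\gamma=0.10$, at most one sixth of the rent is lost. The bound is approached by slowly growing logistic stocks that are barely worth fishing. This happens however small the share of capital in the cost of effort may be.

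**Case 3: $x_0>x^*$, with no assumption beyond (V1)–(V3).** Then $L\le\delta/(2\delta+\gamma)$. As $\gamma/\delta\to\infty$ this bound is asymptotically exact, and it is asymptotically twice the bound of Case 2. In the examples, growth drops abruptly just below the carrying capacity. We do not determine the exact value of $\Lambda(\gamma/\delta)$ for $\gamma>2\delta$.

**Case 4: $x_0\ge x^*$ and $\gamma=0$.** Our policies then reduce to a constant effort. So in the classical problem, started at or above $x^*$, an explicit constant effort earns at least half of the optimal rent. The factor one half cannot be improved.

## 2 The loss formula

A right continuous function $K\ge0$ on $[0,\infty)$ is called a *capital path* if $e^{\gamma t}K(t)$ is nondecreasing and $\int_0^\infty e^{-\delta t}K\,dt<\infty$.

**Lemma 2.** *The functions $K$ occurring in $P(x_0,K_0)$ are exactly the capital paths with $K(0)\ge K_0$. With $E=uK$ we have*

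$$
-J=rK_0+\Pi_F(E)-r'N,\qquad N:=\int_0^\infty e^{-\delta t}(K-E)\,dt\ge0. \tag{1}
$$

**Proof:** The equation for $K$ means that $e^{\gamma t}K(t)=K_0+\int_{[0,t]}e^{\gamma s}\mu(ds)$. By Fubini's theorem, $\kappa\int_0^\infty e^{-\delta t}K\,dt=K_0+\int e^{-\delta t}\mu(dt)$. Both assertions follow. ■

In particular $V(x_0,0)\le W(x_0)$. The choice $\mu=0$ gives $V(x_0,0)\ge0$.

A *growth law* is a nonnegative Lipschitz function $G$ on $[0,\bar x]$ that vanishes at both endpoints. We define $\Pi_G$ like $\Pi_F$, with $G$ in place of $F$. Lemma 2 holds for any growth law.

**Lemma 3.** *Let $G$ be a growth law, let $U$ be a primitive of $p-c_*/x$, and put $\ell_G:=\delta U-U'G$.*

*(a) Along the solution of $x'=G(x)-Ex$, $x(0)=x_0$, we have*

$$
\Pi_G(E)=U(x_0)-\int_0^\infty e^{-\delta t}\ell_G(x(t))\,dt. \tag{2}
$$

*(b) If $G_1\le G_2$ are growth laws, then $\Pi_{G_1}(E)\le\Pi_{G_2}(E)$.*

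**Proof:** Ad (a): We have $(e^{-\delta t}U(x))'=-e^{-\delta t}\{\ell_G(x)+(px-c_*)E\}$. Moreover $0<x\le\bar x$ and $|\ln x(t)|\le \text{const}\cdot(1+t)+\int_0^tE\,ds$. Hence $e^{-\delta t}U(x(t))$ is integrable and tends to zero. Integration gives (2).

Ad (b): By the comparison theorem for scalar equations, the larger growth law produces the larger stock at every time. ■

Unless stated otherwise, we take

$$
U(x):=\frac{(px^*-c_*)K^*}{\delta}+p(x-x^*)-c_*\ln\frac{x}{x^*}.
$$

Then $\ell_F(x^*)=0$ and $x\,\ell_F'(x)=\psi_*(x)$. By Remark 1, $\ell_F$ is nonnegative, decreases up to $x^*$, and increases afterwards.

**Corollary 4.** *For $0<\xi\le x_0$ we have*

$$
W(x_0)\ge\int_\xi^{x_0}\Big(p-\frac{c_*}{s}\Big)ds+\Big(p-\frac{c_*}{\xi}\Big)\frac{F(\xi)}{\delta}. \tag{3}
$$

*If $x_0\ge x^*$, then $W(x_0)=U(x_0)>0$. If $x_0\le x^*$, then $V(x_0,0)=W(x_0)>0$.*

**Proof:** Use a large constant effort $n$ until $x=\xi$, and the effort $F(\xi)/\xi$ afterwards. Letting $n\to\infty$ in (2) gives (3). For $x_0\ge x^*$, the choice $\xi=x^*$ yields $W(x_0)\ge U(x_0)$. The opposite inequality follows from $\ell_F\ge0$.

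For $x_0\le x^*$, let $\tau$ be the time at which the unfished stock reaches $x^*$. The effort $K^*\mathbf 1_{[\tau,\infty)}$ minimizes $\ell_F(x(t))$ at every $t$. It is a capital path, and it earns $e^{-\delta\tau}U(x^*)>0$. ■

All our upper bounds rest on the following consequence. If $x_0\ge x^*$, if $G\le F$ is a growth law, and if $K$ is a capital path, then

$$
W(x_0)-V(x_0,0)\le W(x_0)-\Pi_F(K)\le\int_0^\infty e^{-\delta t}\ell_G(x)\,dt, \tag{4}
$$

where $x'=G(x)-Kx$ and $x(0)=x_0$.

## 3 Exploitation of the loss formula

In this section the unit of time is chosen so that $\delta=1$. Thus $\kappa=1+\gamma$. For $\nu>0$ let

$$
q_\nu(t):=\frac{(1+2\nu)e^{-\nu t}-1}{2\nu}.
$$

This function solves $q'=-\nu q-\frac12$, $q(0)=1$. It vanishes at $T_\nu:=\nu^{-1}\ln(1+2\nu)$. The number $\rho_\nu:=e^{-T_\nu}=(1+2\nu)^{-1/\nu}$ increases with $\nu$.

**Lemma 5.** *We have*

$$
\int_0^\infty e^{-t}q_\nu\,dt=\int_0^\infty e^{-t}q_\nu^2\,dt=\frac1{2(1+\nu)},
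$$

$$
\int_0^{T_\nu}e^{-t}q_\nu\,dt=\frac{1+\rho_\nu}{2(1+\nu)},\qquad
\int_0^{T_\nu}e^{-t}q_\nu^2\,dt=\frac1{2(1+\nu)}\Big(1-\frac{\rho_\nu}{1+2\nu}\Big).
$$

**Proof:** Let $M_n$ be the integral of $e^{-t}q_\nu^n$ over either interval. Integrating $(e^{-t}q_\nu^n)'$ gives $(1+n\nu)M_n=1-\frac n2M_{n-1}$ for $n=1,2$. Here $M_0=1$ or $M_0=1-\rho_\nu$, respectively. ■

We write $y:=\ln x$ and

$$
\phi(y):=e^y-1-y=y^2\int_0^1(1-s)e^{sy}ds .
$$

The quotient $\phi(y)/y^2$ increases with $y$, and $(\cosh y-1)/y^2$ increases with $|y|$.

For the upper bounds (Lemmas 6–10) let $x_0>x^*$. Choose the units of biomass and money so that $x^*=p=1$, and put

$$
a:=\ln x_0>0,\qquad \theta:=1-c_*\in(0,1),\qquad k:=K^*,\qquad m_*:=k-F'(1)\ge0 .
$$

The equation $\psi_*(1)=0$ becomes $k=\theta(1+m_*)$, and

$$
U(x)=\theta k+\theta y+\phi(y),\qquad W:=W(x_0)=\theta k+\theta a+\phi(a). \tag{5}
$$

Direct substitution gives the two identities

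$$
\begin{aligned}
&\ell_G(x)=c_*\phi(y)-(k-\theta)(x-1)+(x-c_*)\Big(k-\frac{G(x)}x\Big),\\
&(x-c_*)\Big(1-\frac1x\Big)=\theta(x-1)+2c_*(\cosh y-1).
\end{aligned} \tag{6}
$$

**Lemma 6.** *If (S) holds and $\gamma\ge\frac12$, then $L\le1/(2\kappa)$.*

**Proof:** The function $\Phi(w):=wF(1/w)$ satisfies $\Phi(1)=k$, $\Phi'(1)=m_*$ and $\Phi''(1/x)=x^3F''(x)$. By Taylor's formula,

$$
k-\frac{F(x)}x=m_*\Big(1-\frac1x\Big)+\frac12\Big(1-\frac1x\Big)^2A(x),\qquad
A(x):=-2\int_0^1(1-s)\,\Phi''\Big(1-s+\frac sx\Big)ds .
$$

The function $A$ is positive, and it is nondecreasing by (S). From (6) we obtain

$$
\ell_F(x)=c_*\phi(y)+(\cosh y-1)\Big[2c_*m_*+\Big(1-\frac{c_*}x\Big)A(x)\Big].
$$

On $(0,x_0]$ the bracket is largest at $x_0$, where it is positive. Therefore

$$
\ell_F(x)\le \ell_F(x_0)\,\frac{y^2}{a^2}\le W\,\frac{y^2}{a^2}\qquad\text{for } |y|\le a .
$$

Now prescribe $y(t):=a\,q_\gamma(t)$. Since $\gamma\ge\frac12$, we have $|y|\le a$. This trajectory is produced by the effort

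$$
K(t)=\frac{F(x(t))}{x(t)}+a\Big(\gamma+\frac12\Big)e^{-\gamma t}.
$$

The first term is nonnegative and bounded. It is nondecreasing because $x(t)$ decreases. Hence $K$ is a capital path, and (4) with Lemma 5 gives the assertion. ■

Without (S), the function $\ell_F$ may have almost a corner at $x^*$, and the quadratic estimate fails. We then pass to the tent function

$$
\widehat F(x):=kx\quad(0\le x\le1),\qquad \widehat F(x):=k\,\frac{(x_0-x)^+}{x_0-1}\quad(1\le x\le\bar x).
$$

By concavity, $\widehat F\le F$. Write $\hat\ell:=\ell_{\widehat F}$ and

$$
m:=\frac{k}{1-e^{-a}},\qquad \alpha_+:=\theta(1+m)-k,\qquad \alpha_-:=k-\theta,\qquad R:=W-\alpha_+a .
$$

**Lemma 7.** *We have $\alpha_\pm\ge0$, $\alpha_++\alpha_-=\theta m$, and*

$$
\hat\ell(x)=\begin{cases}
\alpha_+y+(\alpha_++c_*)\phi(y)+2c_*m(\cosh y-1), & 0\le y\le a,\\
\alpha_-(1-e^y)+c_*\phi(y), & y\le0 .
\end{cases} \tag{7}
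$$

*Consequently:*

*(a) $\hat\ell\le\alpha_+y+R\,y^2/a^2$ for $0\le y\le a$;*

*(b) $\hat\ell\le\alpha_-|y|+\frac12c_*y^2$ for $y\le0$;*

*(c) $R\ge\frac12c_*a^2e^{a/4}(1+2k/a)$.*

**Proof:** Concavity and $F(x_0)\ge0$ give $F'(1)\ge-k/(x_0-1)$, that is, $m_*\le m$. Hence $\alpha_+=\theta(m-m_*)\ge0$ and $\alpha_-=\theta m_*\ge0$.

The function $k-\widehat F(x)/x$ vanishes for $x\le1$ and equals $m(1-1/x)$ on $[1,x_0]$. So (7) follows from (6), and (b) is immediate.

Since $\widehat F(x_0)=0$, we have $\hat\ell(x_0)=W$. Thus

$$
R=(\alpha_++c_*)\phi(a)+2c_*m(\cosh a-1),
$$

and (a) follows from the monotonicity of $\phi(y)/y^2$ and $(\cosh y-1)/y^2$. Finally, Jensen's inequality gives $\phi(a)\ge\frac12a^2e^{a/3}$ and $2m(\cosh a-1)=k(e^a-1)\ge ka\,e^{a/2}$. This proves (c). ■

Next we construct policies for the tent function. Put

$$
\beta:=\frac ka,\qquad \nu:=\gamma+\beta,\qquad \omega:=\gamma(1+2\beta).
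$$

For $v\in\{0,a/2\}$, solve $x'=\widehat F(x)-Kx$, $x(0)=x_0$, with the feedback

$$
K=k+v+\gamma y\quad(y\ge0),\qquad K=k+v+\omega y\quad(y\le0). \tag{8}
$$

Let $D_v:=\int_0^\infty e^{-t}\hat\ell(x(t))\,dt$ along this solution. In terms of $y$ the equation is $y'=-s(y)$, where

$$
s(y)=v+\gamma y+m(1-e^{-y})\quad(0\le y\le a),\qquad s(y)=v+\omega y\quad(y\le0).
$$

Since $1-e^{-y}$ is concave and increasing,

$$
v+\nu y\le s(y)\le v+\gamma y+\min\{my,k\},\qquad 0\le y\le a. \tag{9}
$$

If $v=0$, then $y$ stays positive. If $v=a/2$, then $y$ reaches zero at a finite time $T$, and $s(y(t))=ve^{-\omega(t-T)}$ for $t\ge T$.

**Lemma 8.** *The function $K(t)$ generated by (8) is a capital path. Hence $W-V(x_0,0)\le W-\Pi_F(K)\le D_v$.*

**Proof:** The function $K=\widehat F(x)/x+s$ is positive, bounded and continuous. While $y>0$,

$$
K'+\gamma K=\gamma(K-s)=\gamma\widehat F(x)/x\ge0 .
$$

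While $y<0$ we have $K=k+s$ and $s\le a/2$. So

$$
K'+\gamma K=\gamma k-(\omega-\gamma)s=\gamma(k-2\beta s)\ge0 .
$$

The last assertion is (4) with $G=\widehat F$. ■

The size of the corner of $\hat\ell$ is controlled by the number

$$
C:=\frac{\beta W}{(\alpha_++\alpha_-)a}=\frac{1-e^{-a}}{a^2}\Big(k+a+\frac{\phi(a)}\theta\Big).
$$

Lemma 17 in the Appendix shows that

$$
C>1.53,\qquad\text{and}\qquad C>3\rho_{2+\beta}\ \text{ if }\beta\le3. \tag{10}
$$

**Lemma 9.** *(a) If $\beta\ge\kappa$, then $D_0\le W/(2\kappa)$.*

*(b) If $\gamma\ge1$, then $D_0\le W/(2+\gamma)$.*

**Proof:** By (9), $0<y(t)\le ae^{-\nu t}$. Put $w:=\alpha_+a/W\in[0,1]$. Lemma 7(a) gives

$$
\frac{D_0}W\le\frac w{1+\nu}+\frac{1-w}{1+2\nu}\le\frac1{\kappa+\beta}.
$$

This proves (a), and also (b) when $\beta\ge1$.

Let $\beta<1$ and $\gamma\ge1$. The middle expression increases with $w$, and $w\le\beta/C\le\beta$ by (10). It remains to observe that

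$$
\frac\beta{1+\nu}+\frac{1-\beta}{1+2\nu}-\frac1{2+\gamma}
=\frac{1-\beta}{2+\gamma}\Big(\frac{2\beta}{2+2\nu}-\frac{\gamma-1+2\beta}{1+2\nu}\Big)\le0 .\qquad ■
$$

The next lemma is the main estimate. Here the stock is driven below $x^*$, and the cost of the corner must be paid for by the increase of the decay rate from $\gamma$ to $\gamma+\beta$.

**Lemma 10.** *If $\gamma\le2$ and $\beta\le\kappa$, then $D_{a/2}\le W/(2\kappa)$.*

**Proof:** Let $v=a/2$ and $\rho:=e^{-T}$.

*i) The crossing time.* By (9), $y\le aq_\nu$ on $[0,T]$. Hence $T\le T_\nu$ and $\rho_\nu\le\rho$. Moreover,

$$
T_\nu-T=\int_0^a\Big(\frac1{v+\nu y}-\frac1{s(y)}\Big)dy .
$$

We have $m/\beta=a/(1-e^{-a})\le e^{a/2}$. By (9), the integrand is therefore at most

$$
\int_{\beta y}^{my}\frac{dz}{(v+\gamma y+z)^2}\le\int_{\beta y}^{my}\frac{dz}{4vz}=\frac{\ln(m/\beta)}{2a}\le\frac14 .
$$

Thus $\rho\le e^{a/4}\rho_\nu$, and Lemma 7(c) yields

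$$
\tfrac12\,\rho\,c_*a^2\le\frac{\rho_\nu R}{1+2\beta}. \tag{11}
$$

For any positive $\gamma_1\ge\gamma$, (9) also gives $T\ge\int_0^a(v+k+\gamma_1y)^{-1}dy$. This means

$$
\rho\le\Big(1+\frac{2\gamma_1}{1+2\beta}\Big)^{-1/\gamma_1}. \tag{12}
$$

*ii) The loss.* On $[0,T]$ we have $\hat\ell\le\alpha_+aq_\nu+Rq_\nu^2$. We extend the integral of this bound to $[0,T_\nu]$ and apply Lemma 5. On $[T,\infty)$ we use Lemma 7(b) and

$$
\int_T^\infty e^{-t}|y|\,dt=\frac{\rho v}{1+\omega},\qquad
\int_T^\infty e^{-t}\frac{y^2}2\,dt=\frac{\rho v^2}{(1+\omega)(1+2\omega)} .
$$

With $\eta:=(1+\nu)/(1+\omega)$, the result is

$$
2(1+\nu)D_v\le W+\rho_\nu\alpha_+a+\eta\rho\,\alpha_-a+B,\qquad
B:=\frac{\eta\rho\,c_*a^2}{2(1+2\omega)}-\frac{\rho_\nu R}{1+2\nu}.
$$

From (11) and $(1+2\beta)(1+2\omega)\ge1+2\nu$ we get

$$
B\le\frac{\rho_\nu R}{1+2\nu}\,(\eta-1). \tag{13}
$$

Since $1+\nu=\kappa+\beta$, the assertion is equivalent to $2(1+\nu)D_v\le W+\beta W/\kappa$. By the definition of $C$, it suffices to prove

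$$
\frac{\max\{\kappa\rho_\nu,\ \kappa\eta\rho\}}{C}+\frac{\kappa B}{\beta W}\le1. \tag{14}
$$

Note that $\kappa\eta=\kappa(\kappa+\beta)/(\kappa+2\gamma\beta)$.

*iii) The case $\gamma<\frac12$.* Here $\beta\le\frac32$, so (12) with $\gamma_1=\frac12$ gives $\rho\le0.64$. The inequality $\kappa(\kappa+\beta)\le2(\kappa+2\gamma\beta)$ is linear in $\beta$ and holds for $\beta=0$ and $\beta=\kappa$. Thus $\kappa\eta\le2$. Since also $\kappa\rho_\nu\le2\rho$, the maximum in (14) is at most $1.28$.

Next, $\ln(1+2\nu)\ge2\nu/(1+\nu)$ implies $\rho_\nu/(1+2\nu)\le e^{-2}$. We also have $\eta-1\le\beta/\kappa$ and $R\le W$. By (10) and (13), the left side of (14) is at most $1.28/1.53+e^{-2}<0.98$.

*iv) The case $\frac12\le\gamma\le2$.* Now $\omega\ge\nu$, so $B\le0$ by (13). Since $\beta\le\kappa\le3$, (10) gives $\kappa\rho_\nu\le3\rho_{2+\beta}<C$.

It remains to bound $\kappa\eta\rho$. Fix $\beta$ and put

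$$
\Theta:=\max\Big\{\frac32,\ \frac{3(3+\beta)}{3+4\beta}\Big\}.
$$

The function $\kappa(\kappa+\beta)-\Theta(\kappa+2\gamma\beta)$ is convex in $\gamma$, and it is nonpositive at $\gamma=\frac12$ and $\gamma=2$. Hence $\kappa\eta\le\Theta$. From (12) with $\gamma_1=2$ we have $\rho^2\le(1+2\beta)/(5+2\beta)$. Furthermore,

$$
(3+4\beta)^2(5+2\beta)-4(3+\beta)^2(1+2\beta)=9+42\beta+76\beta^2+24\beta^3>0 .
$$

Therefore $\kappa\eta\rho\le\Theta\rho\le\frac32<C$, and (14) holds. ■

We turn to the lower bounds. They concern all policies, including those which leave boats idle. We keep $\delta=1$, but no longer require $x^*=p=1$.

**Lemma 11.** *Fix $\gamma,c,r>0$. For $a>0$ let*

$$
p:=c_*,\qquad x_0:=\bar x:=e^a,\qquad F(x):=a^2x(1-x/\bar x).
$$

*Then $L\ge\frac1{2\kappa}-O(a)$ as $a\to0$.*

**Proof:** Taking $\xi=1$ in (3) gives $W(x_0)\ge c_*\phi(a)$.

Consider any policy for $P(x_0,0)$, and put $f:=F(x)/x\in[0,a^2]$. Apply (1) and (2) with the primitive $U=c_*\phi(y)$. For this choice $\ell_F=c_*\{\phi(y)-(x-1)f\}$, so

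$$
-J\le c_*\phi(a)-c_*\int_0^\infty e^{-t}\phi(y)\,dt-r'N+O(a^3). \tag{15}
$$

All error terms in this proof are independent of the policy.

Write $q:=q_\gamma$ and $M:=\sup|q|<\infty$. For $z>-1$ and all $y$, Young's inequality gives $\phi(y)\ge zy-\{(1+z)\ln(1+z)-z\}$. The expression in braces is $z^2/2+O(|z|^3)$. With $z=aq(t)$ and Lemma 5 we obtain

$$
\int_0^\infty e^{-t}\phi(y)\,dt\ge a\int_0^\infty e^{-t}qy\,dt-\frac{a^2}{4\kappa}-O(a^3). \tag{16}
$$

Now let

$$
Q(t):=\int_t^\infty e^{-s}q(s)\,ds=\frac{e^{-t}}{2\gamma}\Big(\frac{1+2\gamma}{\kappa}e^{-\gamma t}-1\Big).
$$

Then $Q(0)=1/(2\kappa)$ and $|Q(t)|\le Me^{-t}$. Inserting $K(t)=\int_{[0,t]}e^{-\gamma(t-\tau)}\mu(d\tau)$ gives

$$
\int_0^\infty QK\,dt=\int_{[0,\infty)}\frac{e^{-\tau}(e^{-\gamma\tau}-1)}{2\gamma\kappa}\,\mu(d\tau)\le0 .
$$

This is where irreversibility enters. Since $y'=f+(K-E)-K$, it follows that

$$
\int_0^\infty e^{-t}qy\,dt=aQ(0)+\int_0^\infty Qy'\,dt\ge\frac a{2\kappa}-Ma^2-MN .
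$$

Combining this with (15) and (16), we find

$$
-J\le c_*\phi(a)-\frac{c_*a^2}{4\kappa}-(r'-c_*Ma)N+O(a^3).
$$

For small $a$ the term containing $N$ is nonpositive. Division by $c_*\phi(a)=\frac12c_*a^2+O(a^3)$ completes the proof. ■

**Lemma 12.** $\displaystyle\liminf_{\gamma\to\infty}\gamma\,\Lambda(\gamma)\ge1$.

**Proof:** Fix $a,\varepsilon\in(0,1)$. Take $p=1$, $c=\frac14$, $r=1/(4\kappa)$ and $x_0=\bar x=e^a$. Thus $r'=\frac14$ and $c_*=\frac12$.

We first use as growth law the tent function $\widehat F$ with $k=1$, and we define $U$ by (5) with $\theta=\frac12$. Formula (7) is an algebraic identity and remains valid. It gives

$$
\hat\ell\ge\max\{\alpha_+y,\,-y/2\},\qquad \alpha_+=\frac1{2(e^a-1)},\qquad U(x_0)=\frac{2e^a-1-a}2 .
$$

By (1) and (2), a policy with $K_0=0$ earns $U(x_0)-D$, where $D:=\int_0^\infty e^{-t}\hat\ell\,dt+N/4$.

Put $t_1:=\gamma^{-1}\ln(1+1/\varepsilon)$, so that $(1+\varepsilon)(1-e^{-\gamma t_1})=1$. We claim that for all large $\gamma$ every policy satisfies

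$$
\gamma D\ge\alpha_+a\,e^{-t_1}\big(1-\varepsilon\ln(1+1/\varepsilon)\big). \tag{17}
$$

The right side is less than $1$. So we may assume $\gamma D\le1$, and then $N\le4/\gamma$. Let $Z(t):=\int_0^tK\,ds$. Since $0\le\widehat F(x)/x\le1$,

$$
a-Z(t)\le y(t)\le a-Z(t)+t+4e^t/\gamma .
$$

The quotient $\gamma Z(t)/(1-e^{-\gamma t})$ is the mean of $e^{\gamma s}K(s)$ over $[0,t]$ with weight $e^{-\gamma s}$. Hence it is nondecreasing in $t$. There are two possibilities.

*i) $Z(t_1)>a$.* Then $Z(t)\ge a(1+\varepsilon)(1-e^{-\gamma t})$ for $t\ge t_1$. For large $\gamma$ this forces $y\le-a\varepsilon/4$ on the fixed interval $[a\varepsilon/4,a\varepsilon/2]$. Consequently $D\ge e^{-1}(a\varepsilon)^2/32$, which contradicts $\gamma D\le1$ for large $\gamma$.

*ii) $Z(t_1)\le a$.* Then $y(t)\ge a\{(1+\varepsilon)e^{-\gamma t}-\varepsilon\}\ge0$ on $[0,t_1]$. Integrating $e^{-t}\alpha_+y$ over this interval gives (17).

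It remains to satisfy (V1). Fix a large $\gamma$. Choose functions $F_n\le\widehat F$ that satisfy (V1) and have $F_n(1)\to1$. For instance, take $(1-1/n)$ times the $n$th Bernstein polynomial of $\widehat F$ on $[0,\bar x]$, plus $1/n$ times a logistic function lying below $\widehat F$.

Let $V_n$ and $W_n$ be the two rents for $F_n$. Lemma 3(b) gives $V_n\le U(x_0)-\inf D$, and (3) with $\xi=1$ gives $\liminf W_n\ge U(x_0)$. Thus $\Lambda(\gamma)\ge\inf D/U(x_0)$. By (17),

$$
\liminf_{\gamma\to\infty}\gamma\Lambda(\gamma)\ge\frac{a\,\big(1-\varepsilon\ln(1+1/\varepsilon)\big)}{(e^a-1)(2e^a-1-a)} .
$$

The right side tends to $1$ as $a,\varepsilon\to0$. ■

## 4 The price of irreversibility

We return to arbitrary units and collect the results.

**Theorem 13.** *Assume (V1)–(V3), and let $0<x_0\le\bar x$.*

*(a) If $\gamma\le2\delta$, or if $F$ satisfies (S), then*

$$
V(x_0,0)\ge\Big(1-\frac{\delta}{2(\delta+\gamma)}\Big)W(x_0).
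$$

*(b) In every case,*

$$
V(x_0,0)\ge\Big(1-\frac{\delta}{2\delta+\gamma}\Big)W(x_0)\ge\frac12\,W(x_0).
$$

**Proof:** By Corollary 4 we may assume $x_0>x^*$, and we normalize as in Section 3.

Ad (a): Let $\gamma\le2$. Apply Lemma 8, together with Lemma 9(a) if $\beta\ge\kappa$ and with Lemma 10 otherwise. If $\gamma>2$ and (S) holds, apply Lemma 6.

Ad (b): For $\gamma\le2$ this follows from (a). For $\gamma>2$ it follows from Lemmas 8 and 9(b). ■

**Theorem 14.** *(a) Fix $\delta,\gamma,c,r$ as in (V2). The supremum of $L$ over all $F,p,x_0$ satisfying (V1), (V3) and (S) equals $\delta/(2(\delta+\gamma))$. The supremum over logistic $F$ is the same.*

*(b) For all $\gamma\ge0$,*

$$
\frac{\delta}{2(\delta+\gamma)}\le\Lambda(\gamma/\delta)\le\frac{\delta}{2\delta+\gamma}.
$$

*The left inequality is an equality if $\gamma\le2\delta$.*

*(c) We have $(\gamma/\delta)\,\Lambda(\gamma/\delta)\to1$ as $\gamma/\delta\to\infty$. In particular, the left inequality in (b) is strict for all sufficiently large $\gamma/\delta$.*

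**Proof:** Ad (a): The upper bound is Theorem 13(a). For $\gamma>0$ the lower bound is Lemma 11.

To treat $\gamma=0$, vary $\gamma$ while keeping $c$ and $r'$ fixed. This changes neither $W$ nor the expression (1) with $K_0=0$, and the set of capital paths grows with $\gamma$. So the supremum for $\gamma=0$ is at least $\delta/(2(\delta+\gamma_1))$ for every $\gamma_1>0$, hence at least $\frac12$.

Ad (b): Combine (a) with Theorem 13.

Ad (c): Combine (b) with Lemma 12. ■

The case $\gamma=0$ yields a statement about the classical problem alone.

**Corollary 15.** *Assume (V1)–(V3) and $x^*\le x_0\le\bar x$. Define the constant effort*

$$
E_0:=\begin{cases}K^*, & \text{if } K^*\ge\delta\ln(x_0/x^*),\\[0.5ex] K^*+\frac\delta2\ln(x_0/x^*), & \text{otherwise.}\end{cases}
$$

*Then $\Pi_F(E_0)\ge\frac12W(x_0)$. No choice of a constant effort guarantees a larger factor for all such data, even if $F$ is logistic.*

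**Proof:** The quantities $\Pi_F$, $W$ and $x^*$ depend on $c,r,\gamma$ only through $c_*$, so we may take $\gamma=0$. The case $x_0=x^*$ is clear. For $x_0>x^*$ the feedback (8) is constant. It equals $E_0$ when $v$ is chosen as in the proof of Theorem 13(a). Lemmas 8, 9(a) and 10 give the inequality.

Every constant effort is a capital path, so it earns at most $V(x_0,0)$. Sharpness therefore follows from Theorem 14(a), whose examples have $x_0=\bar x$. ■

**Remark 16.** An owner who inherits a fleet $K_0$ and may sell it at the price $r$ obtains $W(x_0)+rK_0$. Suppose that $P(x_0,0)$ has an optimal policy whose initial purchase is at least $K_0$. Then Lemma 2 gives $V(x_0,K_0)=V(x_0,0)+rK_0$. The lost rent is thus the same as for $K_0=0$, and Theorem 13 bounds it. In the synthesis of [1], this covers the region (R1) below the jump curve $\Sigma_s$. □

## 5 Appendix: an elementary inequality

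**Lemma 17.** *Let $a>0$, $0<\theta\le1$ and $k=\beta a\ge\theta$. Then*

$$
C=\frac{1-e^{-a}}{a^2}\Big(k+a+\frac{\phi(a)}\theta\Big)
$$

*satisfies $C>1.53$. If $\beta\le3$, then also $C>3\rho_{2+\beta}=3(5+2\beta)^{-1/(2+\beta)}$.*

**Proof:** The function $\sigma(a):=(1-e^{-a})/a=\int_0^1e^{-as}ds$ is convex. Its tangent at $a=1$ gives

$$
\sigma(a)\ge2-\frac3e-\Big(1-\frac2e\Big)a\ge0.896-0.2645\,a. \tag{18}
$$

For the first assertion we use $k\ge\theta$ and distinguish two cases.

*i) $a\le1.2$.* We have $\theta+\phi(a)/\theta\ge2\sqrt{\phi(a)}\ge\sqrt2\,a\,e^{a/6}$. Hence

$$
C\ge\sigma(a)\big(1+\sqrt2\,e^{a/6}\big)\ge(0.896-0.2645a)(2.414+0.235a).
$$

The last expression is concave in $a$ and exceeds $1.55$ at $a=0$ and at $a=1.2$.

*ii) $a>1.2$.* Now $\phi(a)>1$, so $\theta+\phi(a)/\theta\ge1+\phi(a)$. Hence $C\ge(e^a-1)/a^2$. This function attains its minimum at the positive root $a_0$ of $e^a(2-a)=2$, and the minimum equals $1/(a_0(2-a_0))$. Since $0.41\,e^{1.59}>2$, we have $1.59<a_0<2$. Thus $C>1/(1.59\cdot0.41)>1.53$.

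For the second assertion let $0\le\beta_0\le\beta$. From $\theta\le1$ and (18) we get

$$
C\ge\beta_0\sigma(a)+\frac{2(\cosh a-1)}{a^2}\ge\beta_0(0.896-0.2645a)+1+\frac{a^2}{12}\ge1+0.896\beta_0-0.21\beta_0^2. \tag{19}
$$

Since $\rho_{2+\beta}$ increases with $\beta$, four comparisons suffice. In the table, the first lower bound is the one just proved. The others come from (19), with $\beta_0$ the left endpoint of the interval.

| range of $\beta$ | $[0,\,0.8]$ | $[0.8,\,1]$ | $[1,\,1.6]$ | $[1.6,\,3]$ |
|---|---|---|---|---|
| upper bound for $3\rho_{2+\beta}$ | 1.5291 | 1.569 | 1.673 | 1.858 |
| lower bound for $C$ | 1.53 | 1.58 | 1.68 | 1.89 |

This proves the lemma. ■
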